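# A short proof of the $L^p$ convergence rates of wavelet estimators under bias and multiplicative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Xu, Li and Wang (J. Inequal. Appl. 2015:208) bounded the $L^p$ risk, $1\le p<\infty$, of a linear and a hard thresholding wavelet estimator of a density observed under bias and multiplicative censoring. We give a short proof of both bounds over the whole range of Besov parameters. Bernstein's inequality controls all empirical coefficients at once, and a weighted geometric mean then bounds the thresholding error at every resolution level by the same quantity. The dense and sparse regimes need not be distinguished. We also show that the estimated normalizing constant needs a safeguard against small denominators, without which the risk can be infinite.

**MSC:** 62G07; 42C40; 62G20

**Keywords:** wavelet thresholding; density estimation; multiplicative censoring; Besov spaces

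## 1 Introduction and preliminaries

### 1.1 Introduction

Let $f$ be an unknown density on $[0,1]$ and $\omega$ a known positive weight. One observes independent copies $Z_1,\dots,Z_n$ of $Z=UY$, where $U$ is uniform on $[0,1]$ and $Y$ is independent of $U$, with density

$$f_Y(x)=\frac{\omega(x)f(x)}{\theta},\qquad \theta=\int_0^1\omega f .$$

The problem is to estimate $f$. For $\omega=1$ this is the multiplicative censoring model of Vardi [1]. Abbaszadeh, Chesneau and Doosti introduced the general model and treated the $L^2$ risk [2], and they studied the $L^p$ risk for $\omega=1$ [3]. Hu, Xu, Li and Wang [4] obtained rates for general $\omega$ and all $1\le p<\infty$.

The proof of the thresholding bound in [4] follows the scheme of Donoho, Johnstone, Kerkyacharian and Picard [5]. It uses the inequalities of Rosenthal and Bernstein, splits the error into four sums, introduces two auxiliary resolution levels, and treats three ranges of parameters separately. More economical schemes are known for related models. The approach of [6] reduces the problem to bounded deterministic noise, and Delyon and Juditsky [7] compare the error of a thresholded coefficient with $\min\{|\beta|,\lambda\}$, where $\lambda$ is the threshold. In both, one must still locate the least favorable levels, whose position depends on the regime. The maxiset approach [8, 9] instead uses weak sequence spaces, an embedding theorem, and inequalities between different levels of the basis.

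We borrow the first step from [6, 7] and replace the rest by the inequality

$$\min\{|\beta|,\lambda\}\le|\beta|^{1-2\alpha}\lambda^{2\alpha},$$

where $\alpha$ is the exponent of the desired rate. The same $\alpha$ is used at every level and in every regime, and the resulting bound does not depend on the level. The triangle inequality then finishes the proof. The ingredients are classical: the summability index $(1-2\alpha)p$ occurs in [8, 9] and in one subcase of [4], and interpolation between smoothness and noise bounds is an established way to obtain rates (see, e.g., [10]). The simplification is that this one inequality, applied level by level, replaces the whole case analysis.

One point in [4] needs correction. Its proofs use the boundedness of the estimator $\hat\theta$ of $\theta$, which does not follow from its hypotheses. When $\hat\theta$ is bounded, we prove the theorems of [4] for exactly the same estimators. For general weights they are false as printed (Proposition 2.1), and we prove them after redefining $\hat\theta$ on an event of exponentially small probability.

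Section 1.2 recalls two facts about wavelets. The results are stated in Section 2. Section 3 contains two lemmas, and Section 4 the proofs.

### 1.2 Some preparations

Let $\phi$ and $\psi$ be a compactly supported orthonormal scaling function and its wavelet, both of class $C^m$ with $m\ge1$. Write $h_{j,k}(x)=2^{j/2}h(2^jx-k)$ and

$$\alpha_{j,k}=\int f\phi_{j,k},\qquad \beta_{j,k}=\int f\psi_{j,k},\qquad P_jf=\sum_k\alpha_{j,k}\phi_{j,k}.$$

Throughout, $j\ge0$ and $n$ is large. We write $A\lesssim B$ if $A$ is at most $B$ times a constant independent of $n$, $j$, $k$, $f$ and the sample, and $A\sim B$ if $A\lesssim B\lesssim A$. Also $x_+=\max\{x,0\}$. For a sequence $a=(a_k)$ and $0<u<\infty$, put

$$N_{j,u}(a):=2^{j(\frac12-\frac1u)}\Big(\sum_k|a_k|^u\Big)^{1/u}.$$

We need only the following standard facts about wavelets and the Besov spaces $B^s_{r,q}(\mathbb R)$.

**Theorem 1.1** ([11, Chapter 9]) *Let $1\le r,q\le\infty$ and $1/r<s<m$. If $\|f\|_{B^s_{r,q}}\le H$, then $\|f\|_\infty\lesssim1$ and $\|\beta_{j,\cdot}\|_{r}\lesssim2^{-j(s+\frac12-\frac1r)}$.*

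**Theorem 1.2** ([11, Chapter 8]) *If $h\in\{\phi,\psi\}$ and $1\le p<\infty$, then $\|\sum_ka_kh_{j,k}\|_p\lesssim N_{j,p}(a)$.*

Suppose that $f$ is as in Theorem 1.1 and vanishes outside $[0,1]$. Then only $O(2^j)$ of the $\beta_{j,k}$ are nonzero, so Hölder's inequality and the monotonicity of sequence norms give $\|\beta_{j,\cdot}\|_u\lesssim2^{j(1/u-1/r)_+}\|\beta_{j,\cdot}\|_r$. Hence

$$N_{j,u}(\beta_{j,\cdot})\lesssim2^{-js+j(\frac1r-\frac1u)_+}\qquad(0<u<\infty).\tag{1.1}$$

Set $s':=s-(1/r-1/p)_+>0$. Taking $u=p$ in (1.1), applying Theorem 1.2 and summing over $j\ge J$, we get

$$\|f-P_Jf\|_p\lesssim2^{-Js'}.\tag{1.2}$$

## 2 Main results

We make two assumptions.

**(A1)** $f$ belongs to the class $B^s_{r,q}(H)$ of probability densities supported in $[0,1]$ with $\|f\|_{B^s_{r,q}}\le H$, where $1\le r,q\le\infty$ and $1/r<s<m$.

**(A2)** $\omega$ is differentiable on $[0,1]$, with $0<c\le\omega\le C$ and $|\omega'|\le C$.

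In particular $c\le\theta\le C$. These are conditions (A1) and (A4) of [4], where the bound on $\omega'$ is printed without the absolute value but used with it. The other two conditions of [4] are not needed.

The operator used in [2, 4] can be written as

$$Tg(x):=\Big(\frac{xg(x)}{\omega(x)}\Big)'.$$

By (A2),

$$|Tg(x)|\lesssim|g(x)|+x|g'(x)|\qquad(0\le x\le1).\tag{2.1}$$

With $\mathbf 1$ denoting the constant function, let

$$S_n:=\frac1n\sum_{i=1}^nT\mathbf 1(Z_i),\qquad \hat\theta:=\begin{cases}1/S_n,&|S_n|\ge1/n,\\0,&\text{otherwise,}\end{cases}\tag{2.2}$$

and

$$\hat\alpha_{j,k}:=\frac{\hat\theta}{n}\sum_{i=1}^nT\phi_{j,k}(Z_i),\qquad\hat\beta_{j,k}:=\frac{\hat\theta}{n}\sum_{i=1}^nT\psi_{j,k}(Z_i).$$

From now on, $k$ runs over the $O(2^j)$ indices for which the support of the basis function meets $[0,1]$. The linear estimator is

$$\hat f^{\rm lin}:=\sum_k\hat\alpha_{j_0,k}\phi_{j_0,k},\qquad2^{j_0}\sim n^{\frac1{2s'+3}}.$$

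This is the level used in the proof in [4]; the definition there has $s$ in place of $s'$. For the nonlinear estimator, take

$$\delta:=\frac{\ln n}{n},\qquad2^{j_0}\sim n^{\frac1{2m+3}},\qquad2^{j_1}\sim\delta^{-1},\qquad\lambda_j:=\kappa2^j\sqrt\delta,$$

and define

$$\hat f^{\rm non}:=\sum_k\hat\alpha_{j_0,k}\phi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{j,k}1_{\{|\hat\beta_{j,k}|>\lambda_j\}}\psi_{j,k}.$$

**Theorem 2.1** *Under (A1) and (A2), for every $1\le p<\infty$,*

$$\sup_{f\in B^s_{r,q}(H)}E\|\hat f^{\rm lin}-f\|_p^p\lesssim n^{-\frac{s'p}{2s'+3}}.$$

**Theorem 2.2** *Assume (A1) and (A2), let $1\le p<\infty$, and put*

$$\alpha:=\min\Big\{\frac{s}{2s+3},\ \frac{s-\frac1r+\frac1p}{2(s-\frac1r)+3}\Big\}.$$

*There is a constant $\kappa_0$, independent of $s,r,q,H$, such that for every fixed $\kappa\ge\kappa_0$,*

$$\sup_{f\in B^s_{r,q}(H)}E\|\hat f^{\rm non}-f\|_p^p\lesssim(\ln n)^p\Big(\frac{\ln n}{n}\Big)^{\alpha p}.$$

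**Remark 2.1** In [4], $\hat\theta$ equals $1/S_n$ for every sample, and the proofs of Lemmas 3.1 and 3.2 there rely on $|1/S_n|\lesssim1$. Whenever this bound holds, the second case of (2.2) never occurs for large $n$, and Theorems 2.1 and 2.2 are exactly the theorems of [4]. Since $T\mathbf 1=(\omega-x\omega')/\omega^2$, it holds for instance when $\omega$ is nonincreasing or concave. For any weight satisfying (A2), the two definitions of $\hat\theta$ agree outside an event of exponentially small probability (Lemma 3.1).

The next statement shows that the safeguard in (2.2) cannot simply be omitted. It is not used in the proofs of the theorems.

**Proposition 2.1** *Let $\omega(x)=(1-3x/4)^{-1}$, and let $f\in C^\infty(\mathbb R)$ be a density that is positive on $(0,1)$ and zero elsewhere. If $\hat\theta$ is replaced by $1/S_n$, both estimators have infinite $L^p$ risk for every $n$ and every $p\ge1$.*

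This pair $\omega,f$ satisfies all the hypotheses of [4] once $H$ is large enough.

## 3 Lemmas

The only probabilistic tool is the following inequality (see [11, Appendix C]).

**Bernstein's inequality** If $V_1,\dots,V_n$ are i.i.d. with $EV_i=0$, $EV_i^2\le\sigma^2$ and $|V_i|\le M$, then for all $t>0$,

$$P\Big\{\Big|\frac1n\sum_{i=1}^nV_i\Big|>\sigma\sqrt{\frac{2t}n}+\frac{Mt}n\Big\}\le2e^{-t}.$$

**Lemma 3.1** *Let $G:=\{S_n\ge1/(2\theta)\}$, and let $\xi$ be either $\hat\alpha_{j,k}-\alpha_{j,k}$ or $\hat\beta_{j,k}-\beta_{j,k}$. There are $c_0,K>0$, depending only on $\phi,\psi,c,C$, such that $P(G^c)\le2e^{-c_0n}$ and*

$$P\Big(G\cap\Big\{|\xi|>K2^j\sqrt{t/n}\,\big(1+\sqrt{2^jt/n}\,\big)\Big\}\Big)\le2e^{-t}\qquad(t>0).\tag{3.1}$$

*Proof* Given $Y$, the variable $Z$ is uniform on $[0,Y]$. Hence, for $g\in C^1$,

$$E\,Tg(Z)=E\Big[\frac1Y\int_0^Y\Big(\frac{xg}{\omega}\Big)'dx\Big]=E\frac{g(Y)}{\omega(Y)}=\frac1\theta\int gf,\tag{3.2}$$

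an identity due to [2], and

$$E\big[Z^2g'(Z)^2\big]=E\Big[\frac1Y\int_0^Yx^2g'(x)^2\,dx\Big]\le\int_0^1g'(x)^2\,dx.\tag{3.3}$$

By (2.1) and (3.2), $S_n$ is an average of bounded i.i.d. variables with mean $1/\theta\ge1/C$. Bernstein's inequality with $t=c_0n$ and $c_0$ small gives the bound on $P(G^c)$.

Let $h$ be the basis function belonging to $\xi$, and let $\mu=\int hf$. On $G$ we have $\hat\theta=1/S_n\le2C$ once $n\ge2C$. As is usual for a ratio estimator, we move $\mu$ into the numerator:

$$\xi=\frac{\hat\theta}n\sum_{i=1}^nV_i\quad\text{on }G,\qquad V_i:=T(h-\mu\mathbf 1)(Z_i).$$

By (3.2), $EV_i=0$. Since $|\mu|\le\|h\|_\infty\lesssim2^{j/2}$, (2.1) gives $|V_i|\lesssim2^{j/2}+Z_i|h'(Z_i)|$. Therefore $|V_i|\lesssim2^{3j/2}$ and, by (3.3), $EV_i^2\lesssim2^j+\|h'\|_2^2\lesssim2^{2j}$. Now (3.1) is Bernstein's inequality. $\square$

The second lemma is deterministic.

**Lemma 3.2** *Assume (A1). If $|y_k-\beta_{j,k}|\le\lambda_j/2$ for all $k$, then, uniformly in $j$,*

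$$\Big\|\sum_k\big(y_k1_{\{|y_k|>\lambda_j\}}-\beta_{j,k}\big)\psi_{j,k}\Big\|_p\lesssim\delta^\alpha .$$

*Proof* Let $e_k$ be the coefficient of $\psi_{j,k}$ in this sum. If $|y_k|>\lambda_j$, then $|e_k|\le\lambda_j/2\le|\beta_{j,k}|$. Otherwise $|e_k|=|\beta_{j,k}|\le3\lambda_j/2$. Since $0<2\alpha<1$, it follows that

$$|e_k|\le\tfrac32\min\{|\beta_{j,k}|,\lambda_j\}\le\tfrac32\,|\beta_{j,k}|^{1-2\alpha}\lambda_j^{2\alpha}.$$

Put $u=(1-2\alpha)p$. By Theorem 1.2 and (1.1),

$$\Big\|\sum_ke_k\psi_{j,k}\Big\|_p\lesssim N_{j,p}(e)\lesssim\big(2^{j/2}\lambda_j\big)^{2\alpha}N_{j,u}(\beta_{j,\cdot})^{1-2\alpha}\lesssim\delta^\alpha2^{j\gamma},$$

where

$$\begin{aligned}\gamma&=3\alpha-(1-2\alpha)s+\Big(\frac{1-2\alpha}r-\frac1p\Big)_+\\&=\max\Big\{(2s+3)\alpha-s,\ \ \Big(2\big(s-\tfrac1r\big)+3\Big)\alpha-\big(s-\tfrac1r+\tfrac1p\big)\Big\}.\end{aligned}$$

The definition of $\alpha$ says precisely that $\gamma=0$. $\square$

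## 4 Proofs

On exceptional events a crude bound suffices. By (2.1), every empirical coefficient at level $j$ is $O(|\hat\theta|2^{3j/2})$, so by Theorem 1.2 that level contributes $O(|\hat\theta|2^{2j})$ to the $L^p$ norm of the estimator. Only levels with $2^j\lesssim n$ occur, and $\|f\|_p\lesssim1$. Thus, for either estimator $\hat f$ and every sample,

$$\|\hat f-f\|_p\lesssim1+n^2|\hat\theta|\lesssim n^3.\tag{4.1}$$

*Proof of Theorem 2.1* Let $\xi_k=\hat\alpha_{j_0,k}-\alpha_{j_0,k}$. Since $2^{j_0}\lesssim n$, (3.1) shows that, for some constant $K'$,

$$P\big\{|\xi_k|1_G>K'2^{j_0}n^{-1/2}t\big\}\le2e^{-t}\qquad(t\ge1).$$

Integrating this tail gives $E|\xi_k|^p1_G\lesssim(2^{j_0}n^{-1/2})^p$. Using Theorem 1.2 and (1.2) on $G$, and (4.1) on $G^c$, we obtain

$$E\|\hat f^{\rm lin}-f\|_p^p\lesssim\big(2^{3j_0/2}n^{-1/2}\big)^p+2^{-j_0s'p}+n^{3p}e^{-c_0n}\lesssim n^{-\frac{s'p}{2s'+3}}.\qquad\square$$

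*Proof of Theorem 2.2* Let $\Omega$ be the event that

$$|\hat\alpha_{j_0,k}-\alpha_{j_0,k}|\le\lambda_{j_0}/2\quad\text{and}\quad|\hat\beta_{j,k}-\beta_{j,k}|\le\lambda_j/2\qquad\text{for all }k\text{ and }j_0\le j\le j_1 .$$

Apply (3.1) with $t=(4p+1)\ln n$. For $j\le j_1$ we have $2^jt/n\lesssim1$, so the deviation in (3.1) is at most $\lambda_j/2$ when $\kappa\ge\kappa_0$, with $\kappa_0$ independent of $s,r,q,H$. There are $O(n)$ coefficients, so

$$P(\Omega^c)\lesssim e^{-c_0n}+n\cdot n^{-4p-1}\lesssim n^{-4p}.$$

By (4.1), the event $\Omega^c$ contributes only $O(n^{-p})$ to the risk.

On $\Omega$, write

$$\hat f^{\rm non}-f=\sum_k(\hat\alpha_{j_0,k}-\alpha_{j_0,k})\phi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_k\big(\hat\beta_{j,k}1_{\{|\hat\beta_{j,k}|>\lambda_j\}}-\beta_{j,k}\big)\psi_{j,k}+(P_{j_1+1}f-f).$$

We bound the three terms by Theorem 1.2, Lemma 3.2 and (1.2), respectively:

$$\begin{aligned}\|\hat f^{\rm non}-f\|_p&\lesssim2^{j_0/2}\lambda_{j_0}+(j_1-j_0+1)\,\delta^\alpha+2^{-j_1s'}\\&\lesssim\sqrt{\ln n}\;n^{-\frac m{2m+3}}+(\ln n)\,\delta^\alpha+\delta^{s'}.\end{aligned}$$

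Since $\alpha\le\frac s{2s+3}<\frac m{2m+3}$ and $\alpha\le\min\{s,\,s-\frac1r+\frac1p\}=s'$, the right side is $O\big((\ln n)\delta^\alpha\big)$. Hence

$$E\|\hat f^{\rm non}-f\|_p^p\lesssim(\ln n)^p\delta^{\alpha p}+n^{-p}\lesssim(\ln n)^p\delta^{\alpha p}.\qquad\square$$

**Remark 4.1** Both theorems also hold with $\hat\theta=1/S_n$ whenever $\sup_fE|S_n|^{-2p}$ grows at most polynomially in $n$, a much weaker condition than the boundedness used in [4]. Indeed, the estimators change only on $G^c$. By the first inequality in (4.1) and the Cauchy–Schwarz inequality, this event contributes at most a constant times $n^{2p}(1+E|S_n|^{-2p})^{1/2}e^{-c_0n/2}$.

*Proof of Proposition 2.1* Here $T\mathbf 1(x)=1-3x/2$, and $Tg(2/3)=g'(2/3)/3$ for $g\in C^1$. A compactly supported $C^1$ orthonormal scaling function reproduces linear polynomials [12, Chapter 2], so the function $x$ is a locally finite linear combination of the integer translates of $\phi(2^{j_0}\cdot)$ at scale $2^{-j_0}$, that is, of the $\phi_{j_0,k}$ with $k\in\mathbb Z$. Thus $\phi_{j_0,k}'(2/3)\ne0$ for some $k$, and the support of this $\phi_{j_0,k}$ meets $[0,1]$.

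The density $f_Z(x)=\int_x^1f_Y(y)y^{-1}dy$ of $Z$ is continuous and positive on $(0,1)$. So there are $b>0$ and an interval $I$ centered at $2/3$ on which $f_Z\ge b$, while $T\phi_{j_0,k}$ has constant sign and modulus at least $b$. With $\hat\theta=1/S_n$,

$$E|\hat\alpha_{j_0,k}|\ge b^{n+1}\int_{I^n}\Big|1-\frac3{2n}\sum_{i=1}^nz_i\Big|^{-1}dz=\infty,$$

because a nonconstant affine function that vanishes at the center of a cube has a nonintegrable reciprocal there. For either estimator, orthonormality gives $\hat\alpha_{j_0,k}=\int\hat f\phi_{j_0,k}$. Hölder's inequality then yields $E\|\hat f\|_p=\infty$, and hence $E\|\hat f-f\|_p^p=\infty$. $\square$
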